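# A short proof of Chan's theorem on multi-dimensional annealing

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

In [6], Chan determined how fast the noise in a diffusion with a restoring drift must die away for almost every path to converge, thereby extending a one-dimensional result of Chan and Williams [7]. This note gives a direct proof of his theorem from Itô's formula and the two Borel–Cantelli lemmas.

Let $W$ be a Brownian motion in $\mathbb R^d$, and let $Y$ be any continuous adapted $\mathbb R^n$-valued solution on $[0,\infty)$ of

$$dY_t=-F(\epsilon(t),Y_t)\,dt+\epsilon^T(t)\,dW_t. \tag{1·1}$$

Here $F$ and $\epsilon$ are Borel functions, and $\epsilon(t)$ is a deterministic $d\times n$ matrix whose operator norm $\sigma(t):=\|\epsilon(t)\|$ is non-increasing and tends to $0$. The hypotheses on the drift are as follows.

(i) $F(0,0)=0$, and $F$ is bounded on some neighbourhood of $(0,0)$.

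(ii) For some $a\in(0,1]$, the inequality $F(\epsilon,y)\cdot y\geqslant a|F(\epsilon,y)|\,|y|$ holds for all $\epsilon$ and $y$.

(iii) $|F(\epsilon,y)|\geqslant f(\|\epsilon\|,|y|)$, where $f(s,r)$ is non-increasing in $s$, strictly increasing in $r$, and zero at $r=0$.

These are the hypotheses of [6], with two tacit assumptions written out. The wording there lets $a$ depend on $\epsilon$, but the proof uses a single $a$, in its formulae (3·4) and (3·5). Boundedness near $(0,0)$ is not listed there, but is used just after its formula (4·4). Examples in §5 show that the theorem is false if either assumption is omitted.

THEOREM 1 (Chan). *Under the above hypotheses, $Y_t\to0$ almost surely if and only if*

$$\mathrm I(c):=\int_0^\infty\exp\{-c/\sigma(u)^2\}\,du<\infty\quad\text{for every }c>0. \tag{1·2}$$

*When* (1·2) *fails, $\mathbb P(Y_t\to0)=0$.*

We interpret $\exp\{-c/0\}$ as $0$. Condition (1·2) is equivalent to $\sigma(t)^2\log t\to0$ (see [7]), although we shall not need this.

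The proof in [6] changes time and then compares the solution with processes built by joining elastic Brownian motions with drift. The convergence criterion for those processes is taken from [7].

Appleby, Gleeson and Rodkina [3] treated the scalar problem by other methods. In several dimensions the closest work is that of Appleby, Cheng and Rodkina [2, Theorem 7]. They require continuous coefficients and a drift independent of time, but they allow non-monotone noise and a weaker restoring force at infinity, which we do not consider. Their proof starts from a classification of Ornstein–Uhlenbeck processes [1], deduces that the non-linear solution tends either to zero or to infinity, and then excludes the second possibility. For a related equation in convex optimization, Mertikopoulos and Staudigl [8, §4.1] prove recurrence by a Lyapunov inequality, and pass to convergence through the asymptotic pseudotrajectories of Benaïm and Hirsch [5].

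The proof below needs no comparison process, linear equation or limiting flow, and no time change or local time. We apply Itô's formula to $(1+|y|^2)^{1/2}$. This function is smooth, so the origin needs no special treatment. Its gradient is bounded, so the martingale term can be estimated before anything is known about the size of $Y$. A single inequality, (3·4), then both brings the path near the origin and keeps it there.

The ingredients have earlier sources. Controlling the noise on intervals of fixed length by an exponential inequality and the Borel–Cantelli lemma, under a condition of the form (1·2), is familiar from stochastic approximation; see [5] and [4, §4]. A last-exit argument occurs in Chan's comparison proofs. Testing convergence on the independent Gaussian increments of the noise, as we do for the converse, is the idea behind the criteria of [1, 2]. Our contribution is to apply these devices directly to (1·1), and no result of the cited papers is assumed.

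## 2. *The basic machinery: elementary estimates*

Everything in this section is standard. The integrand in (1·2) is bounded and non-increasing, so for any $c,h>0$ the integral test gives

$$\mathrm I(c)<\infty\iff\sum_{k\geqslant1}\exp\{-c/\sigma(kh)^2\}<\infty. \tag{2·1}$$

The $n\times n$ matrix $\epsilon^T(t)\epsilon(t)$ is non-negative definite with largest eigenvalue $\sigma(t)^2$, so

$$\sigma(t)^2\leqslant\operatorname{tr}\big(\epsilon^T(t)\epsilon(t)\big)\leqslant n\sigma(t)^2. \tag{2·2}$$

If $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_1\leqslant v$, where $v$ is a constant, then

$$\mathbb P\Big(\max_{t\leqslant1}|M_t|>x\Big)\leqslant2\exp\{-x^2/(2v)\}\qquad(x>0). \tag{2·3}$$

This is trivial for $v=0$. Otherwise put $\theta=x/v$. On the event in question, one of the two positive supermartingales $\exp\{\pm\theta M_t-\frac12\theta^2\langle M\rangle_t\}$ rises from $1$ to above $\exp\{x^2/(2v)\}$, and the maximal inequality applies.

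Finally, if $G$ is a centred real Gaussian variable with variance at least $v>0$, then

$$\mathbb P(|G|>x)\geqslant2^{-1/2}\exp\{-x^2/v\}\qquad(x>0). \tag{2·4}$$

By scaling it is enough to take a standard Gaussian variable and $v=1$. The left side is then $\sqrt{2/\pi}\int_0^\infty e^{-(x+u)^2/2}\,du$, and $(x+u)^2/2\leqslant x^2+u^2$.

## 3. *Proof of the 'if' part of Theorem* 1

Write $F_t:=F(\epsilon(t),Y_t)$ and $R_t:=\rho(Y_t)$, where $\rho(y):=(1+|y|^2)^{1/2}$. The gradient of $\rho$ is $y/\rho$, and its Hessian is $\rho^{-1}\mathrm{Id}-\rho^{-3}yy^T\leqslant\mathrm{Id}$. By Itô's formula and (2·2), almost surely, for all $s\leqslant t$,

$$R_t\leqslant R_s+\int_s^t\Big\{\frac n2\sigma(u)^2-\frac{F_u\cdot Y_u}{R_u}\Big\}\,du+N_t-N_s, \tag{3·1}$$

where $N_t:=\int_0^tR_u^{-1}(\epsilon(u)Y_u)\cdot dW_u$ satisfies $d\langle N\rangle_t\leqslant\sigma(t)^2\,dt$.

Fix $\delta>0$. By (ii) and (iii), we can choose a constant $\eta\in(0,\delta)$ such that

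$$\frac{F_u\cdot Y_u}{R_u}\geqslant\frac{a\,\delta\,f(\sigma(0),\delta)}{(1+\delta^2)^{1/2}}\geqslant3\eta\quad\text{whenever }|Y_u|\geqslant\delta. \tag{3·2}$$

By (2·3),

$$\mathbb P\Big(\max_{k\leqslant t\leqslant k+1}|N_t-N_k|>\eta\Big)\leqslant2\exp\{-\eta^2/(2\sigma(k)^2)\},$$

which is summable over the integers $k\geqslant1$ by (1·2) and (2·1). By the first Borel–Cantelli lemma, there is almost surely an integer $T$ such that none of these events occurs for $k\geqslant T$. Enlarge $T$ so that $\frac n2\sigma(T)^2\leqslant\eta$. From now on the sample path is fixed, so the times we choose need not be stopping times.

Going from $s$ to $\lfloor s\rfloor$, then by unit steps to $\lfloor t\rfloor$, and then to $t$, we find

$$N_t-N_s\leqslant\eta(t-s+3)\qquad(T\leqslant s\leqslant t). \tag{3·3}$$

Given $t\geqslant T$, let $s$ be the last time in $[T,t]$ at which $|Y_s|\leqslant\delta$, or let $s=T$ if there is no such time. Then (3·2) applies throughout $(s,t)$, so (3·1) and (3·3) give $R_t\leqslant R_s-\eta(t-s)+3\eta$. Since either $|Y_s|\leqslant\delta$ or $s=T$,

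$$R_t\leqslant\max\big\{(1+\delta^2)^{1/2},\ R_T-\eta(t-T)\big\}+3\delta. \tag{3·4}$$

Hence $\limsup_{t\to\infty}R_t\leqslant(1+\delta^2)^{1/2}+3\delta$ almost surely. Letting $\delta\downarrow0$ along a sequence gives $R_t\to1$, that is, $Y_t\to0$, almost surely. ∎

## 4. *Proof of the 'only if' part of Theorem* 1

Suppose that $\mathrm I(c)=\infty$ for some $c>0$; in particular, $\sigma$ never vanishes. By (i), $|F|\leqslant K$ near $(0,0)$ for some $K>0$. Put $h:=c/(4nK^2)$ and

$$\xi_k:=\int_{(k-1)h}^{kh}\epsilon^T(u)\,dW_u=Y_{kh}-Y_{(k-1)h}+\int_{(k-1)h}^{kh}F(\epsilon(u),Y_u)\,du.$$

On the event $\{Y_t\to0\}$, the last expression shows that $\limsup_k|\xi_k|\leqslant Kh$.

On the other hand, the $\xi_k$ are independent centred Gaussian vectors, and $\mathbb E|\xi_k|^2\geqslant h\sigma(kh)^2$ by (2·2). For each $k$, some coordinate of $\xi_k$ therefore has variance at least $h\sigma(kh)^2/n$. Applying (2·4) to that coordinate gives

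$$\mathbb P(|\xi_k|>2Kh)\geqslant2^{-1/2}\exp\{-4nK^2h/\sigma(kh)^2\}=2^{-1/2}\exp\{-c/\sigma(kh)^2\}.$$

These probabilities have infinite sum by (2·1). By the second Borel–Cantelli lemma, almost surely $|\xi_k|>2Kh$ for infinitely many $k$. Thus $\mathbb P(Y_t\to0)=0$. ∎

## 5. *Some concluding remarks*

In §3 the drift enters only through (3·2), and the noise coefficient only through an upper bound on its norm. The same proof therefore gives $Y_t\to0$ almost surely for any Itô process $dY_t=-F_t\,dt+H_t^T\,dW_t$ with the following two properties:

(a) $\|H_t\|\leqslant\sigma(t)$, where $\sigma$ is deterministic, decreases to $0$ and satisfies (1·2);

(b) for each $\delta>0$ there is a constant $\kappa>0$ such that $F_t\cdot Y_t\geqslant\kappa|Y_t|$ whenever $|Y_t|\geqslant\delta$.

This gives the 'if' part for state-dependent noise obeying (a), an extension of the kind anticipated in [6, §5].

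We finish by showing that the two assumptions made explicit in §1 cannot be omitted.

*The constant $a$ cannot depend freely on $\epsilon$.* Take $n=d=2$ and let $J$ be rotation through a right angle. Put $F(0,y)=y$, and $F(\epsilon,y)=\|\epsilon\|y+Jy$ for $\epsilon\ne0$. Then (i) holds, and (iii) holds with $f(s,r)=r$. The inequality in (ii) holds with $a=1$ for $\epsilon=0$, and with $a=\|\epsilon\|(1+\|\epsilon\|^2)^{-1/2}$ otherwise. The schedule $\epsilon(t)=e^{-t}\mathrm{Id}$ satisfies (1·2). With $Y_0=0$ and $A(t):=\exp\{-e^{-t}\}\,e^{tJ}$, we have

$$A(t)Y_t=\int_0^te^{-u}A(u)\,dW_u.$$

This martingale is bounded in $L^2$ and converges almost surely to a non-degenerate Gaussian vector. Since $|Y_t|\geqslant|A(t)Y_t|$, the probability that $Y_t\to0$ is zero.

*The condition $F(0,0)=0$ cannot replace* (i). Take $n=d=1$. Put $F(\epsilon,y)=y/\epsilon^2$ for $0<|\epsilon|\leqslant1$, and $F(\epsilon,y)=y$ otherwise. Then $F(0,0)=0$, and (ii) and (iii) hold with $a=1$ and $f(s,r)=r$. Let $\ell(t):=\log(t+3)$ and $\epsilon(t):=\ell(t)^{-1/2}$, so that $\mathrm I(1)=\infty$. In the time scale $\tau=\int_0^t\ell(u)\,du$, the process $X_\tau:=Y_t$ satisfies

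$$dX_\tau=-X_\tau\,d\tau+\ell(t(\tau))^{-1}\,dB_\tau$$

for a Brownian motion $B$. For this equation the integral in (1·2) equals $\int_0^\infty\exp\{-c\ell(t)^2\}\,\ell(t)\,dt$, which is finite for every $c>0$. By §3, $X_\tau\to0$ almost surely. So $Y_t\to0$ almost surely, although (1·2) fails for $\epsilon$.
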